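# Wavenumber-explicit lower bounds for GMRES in the Helmholtz $h$-BEM: the sign of the coupling parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined-field integral operator for the Helmholtz exterior Dirichlet problem contains a coupling parameter $\eta$ whose sign does not affect its singular values. When $\eta$ is a sufficiently large positive multiple of the wavenumber $k$, it is known that $O(k^{1/3})$ GMRES iterations suffice for analytic convex obstacles with positive curvature. We ask what happens, for large $k$, when $\eta$ is a negative multiple of $k$.

We first consider plane-wave scattering by a disc, discretised by piecewise constants on a uniform mesh with a fixed number (greater than two) of points per wavelength. We prove that the relative residual stays above an explicit constant for a number of iterations proportional to the size of the matrix. For $\eta=-k$ and ten points per wavelength, this constant exceeds $0.7$.

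We then consider smooth convex obstacles in dimension $d=2,3$, with $hk$ sufficiently small. For any data and any $\delta\in(0,1)$, there is a basis within $\delta$ of orthonormal in which the relative error stays above a multiple of $\delta$ for order $k^{d-1}$ iterations. In an orthonormal basis, restarted GMRES with any fixed restart length makes no progress at all for some data.

**Keywords:** Helmholtz equation, high frequency, boundary element method, coupling parameter, GMRES, stagnation

**AMS Subject Classifications:** 35J05, 41A17, 65F10, 65N38

## 1 Introduction

The exterior Dirichlet problem for $\Delta u+k^2u=0$, outside a bounded obstacle $\Omega\subset\mathbb R^d$ with $d=2,3$, is commonly solved through the combined-field equation
$$A'_{k,\eta}v=f,\qquad A'_{k,\eta}:=\tfrac12I+D_k'-i\eta S_k, \tag{1.1}$$
on $\Gamma:=\partial\Omega$. This equation is uniquely solvable for every real $\eta\ne0$. With a fixed number of points per wavelength, the $h$-version of the boundary element method (BEM) turns it into a linear system of size $N\sim k^{d-1}$.

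Galkowski, Müller and Spence [8, Theorem 1.16] proved that, for large $k$, GMRES reduces the residual of this system by a factor $\varepsilon$ in $O(k^{1/3}\log(12/\varepsilon))$ iterations. They assume that $\Omega$ is convex, that $\Gamma$ is analytic with strictly positive curvature, and that $\eta_0k\le\eta\lesssim k$, where $\eta_0=1$ for a ball. Their bound holds for all data and for every basis with a well-conditioned mass matrix.

They also report these iteration counts for the sphere [8, Table 3]:

| $k$ | 4 | 8 | 16 | 32 |
|---|---|---|---|---|
| $\eta=k$ | 13 | 15 | 18 | 22 |
| $\eta=-k$ | 44 | 88 | 405 | 11191 |

They explain heuristically why $\eta=k$ is the better choice, but do not estimate the cost of the other one. We therefore fix $\tau>0$, set
$$\eta=-\tau k,$$
and ask two questions.

**Q1.** For plane-wave data and a standard discretisation, how fast does the number of iterations grow with $k$?

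**Q2.** Is there a bound that holds for all data and all well-conditioned bases, as in [8], and improves on the order of the trivial bound $N$?

**Summary of the result on Q1.** We answer Q1 for the disc, with piecewise constants on a uniform mesh and a fixed number of points per wavelength (Theorem 1.4). The residual remains on an explicit plateau for $cN$ iterations. Thus replacing $\eta=k$ by $\eta=-k$ raises the count from $O(k^{1/3})$ to order $k$, the largest order possible.

**Summary of the results on Q2.** For every smooth convex obstacle, with a sufficiently large fixed number of points per wavelength, the answer is no. Every point of a circle around the origin is an approximate eigenvalue of the Galerkin operator with multiplicity $\gtrsim k^{d-1}$ (Theorem 1.7). As a result, an arbitrarily small change of the basis or of the matrix can force order $k^{d-1}$ iterations. Restarted GMRES fails for some data without any such change (Theorem 1.8).

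### 1.1 Formulation of the problem

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$ and $k$, and $a\sim b$ if also $b\lesssim a$. Norms and inner products without subscripts are those of $L^2(\Gamma)$, or the induced operator norms.

#### 1.1.1 Geometric definitions

Throughout, $\Omega$ is bounded and open, $\Gamma$ is smooth ($C^\infty$), and $\mathbb R^d\setminus\overline\Omega$ is connected.

**Definition 1.1 (Nontrapping).** $\Omega$ is *nontrapping* if, for each ball containing $\overline\Omega$, all exterior billiard trajectories starting in the ball leave it within a uniformly bounded time; see [8, Definition 1.2].

**Definition 1.2 (Containing a diameter).** $\Omega$ *contains a diameter* if there are $x_0,x_1\in\Gamma$ with $|x_0-x_1|=\operatorname{diam}\Omega$ such that the open segment between them lies in $\Omega$.

Every smooth convex obstacle has both properties.

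#### 1.1.2 The integral equation, the Galerkin method and GMRES

Let $\Phi_k(r)=\frac i4H_0^{(1)}(kr)$ for $d=2$ and $\Phi_k(r)=e^{ikr}/(4\pi r)$ for $d=3$. With the normal pointing out of $\Omega$,
$$S_k\phi(x)=\int_\Gamma\Phi_k(|x-y|)\phi(y)\,ds(y),\qquad D_k'\phi(x)=\int_\Gamma\partial_{n(x)}\Phi_k(|x-y|)\phi(y)\,ds(y),$$
and $D_k$ is the transpose of $D_k'$. We abbreviate $A:=A'_{k,-\tau k}$ and $L:=A-\frac12I$. Sound-soft scattering of a plane wave $u^I$ corresponds to the data
$$f=\partial_nu^I-i\eta u^I. \tag{1.2}$$

Let $\mathcal V_h\subset L^2(\Gamma)$ have dimension $N$, let $P_h$ be the orthogonal projection onto it, and put
$$T:=P_hA|_{\mathcal V_h}.$$
The Galerkin solution $v_h$ satisfies $Tv_h=P_hf$.

**Assumption 1.3.** $\|(I-P_h)w\|\lesssim h\|w\|_{H^1(\Gamma)}$ for all $w\in H^1(\Gamma)$.

The usual piecewise-polynomial spaces on shape-regular meshes satisfy this assumption.

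A basis $\phi_1,\dots,\phi_N$ of $\mathcal V_h$ gives the system $\mathbf A\mathbf v=\mathbf f$ and the mass matrix $\mathbf M$, where
$$\mathbf A_{ij}=(A\phi_j,\phi_i),\qquad \mathbf f_i=(f,\phi_i),\qquad \mathbf M_{ij}=(\phi_j,\phi_i).$$
We run GMRES in exact arithmetic with zero initial guess. Its $m$th iterate $\mathbf v_m$ represents a function $v_h^m\in\mathcal V_h$, and the residual $\mathbf r_m=\mathbf f-\mathbf A\mathbf v_m$ satisfies
$$\|\mathbf r_m\|_2=\min\{\|p(\mathbf A)\mathbf f\|_2:\ \deg p\le m,\ p(0)=1\}. \tag{1.3}$$

### 1.2 Statement of the main results and discussion

#### 1.2.1 Result concerning Q1

**Theorem 1.4 (Stagnation for plane-wave scattering by a disc).** *Let $\Omega$ be the unit disc, let $\eta=-\tau k$, and fix $\nu>2$. Let the basis consist of the indicator functions of $N=\lceil\nu k\rceil$ equal arcs, and let $f$ be given by (1.2). Let $\kappa_*=\kappa_*(\tau,\nu)>0$ be the constant defined in (3.2).*

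*For every $\kappa<\kappa_*$ there exist $c,k_0>0$ such that*
$$\|\mathbf r_m\|_2\ge\kappa\|\mathbf r_0\|_2\qquad\text{for all }k\ge k_0\text{ and }m\le cN.$$
*If $\tau=1$, then $\kappa_*>0.7$ for all $\nu\ge10$, and $\kappa_*\to16/\sqrt{105\pi}\approx0.88$ as $\nu\to\infty$.*

Here $\nu$ is the number of points per wavelength.

**Remark 1.5 (Sharpness of Theorem 1.4).** GMRES terminates within $N$ steps whenever $\mathbf A$ is invertible, which holds for large $\nu$ by Lemma 4.3. The order $N$ therefore cannot be improved. The constant $c$ depends on $\nu$, and we make no claim when $hk\to0$. By (1.3), the bound also applies to any other method whose residual is $p(\mathbf A)\mathbf f$ with $p(0)=1$ and $\deg p\le m$.

**Remark 1.6 (Ideas behind the proof of Theorem 1.4).** The eigenvalues belonging to propagating modes lie near a one-parameter family of circles. For $\eta<0$, an open subfamily encloses the origin, so order $k$ eigenvalues fill a ring around it.

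We prove that a polynomial of degree $o(k)$ that is bounded in mean square on these eigenvalues is locally bounded in the ring (Lemma 3.3). The maximum principle and a Hardy-space estimate then give the plateau.

Before discretisation all the circles pass through the point $1$, so the ring is pinched there. The discretisation error opens the pinch, which is why we keep $\nu$ fixed.

#### 1.2.2 Results concerning Q2

Let $\mathcal C\subset\mathbb C$ be the circle with diameter $[-\tau,1]$. It encloses the origin, and its centre and radius are
$$\alpha_0:=\tfrac12(1-\tau),\qquad\beta_0:=\tfrac12(1+\tau).$$

**Theorem 1.7 (Approximate eigenvalues surrounding the origin).** *Suppose that $\Omega$ contains a diameter and that Assumption 1.3 holds. Given $t>0$, there exist $c,k_0>0$ such that, if $k\ge k_0$ and $hk\le c$, then for every $z\in\mathcal C$ the operator $T-z$ has at least $ck^{d-1}$ singular values not exceeding $t$.*

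**Theorem 1.8 (Lower bounds for GMRES).** *Suppose in addition that $\Omega$ is nontrapping. There is $c_*>0$ such that, given $\delta\in(0,1)$, there exist $c,k_0>0$ for which the following hold when $k\ge k_0$ and $hk\le c$.*

*(a) For every $f\in L^2(\Gamma)$ there is a basis of $\mathcal V_h$ with $\|\mathbf M-\mathbf I\|_2\le\delta$ for which*
$$\|v_h-v_h^m\|\ge c_*\delta\,\|v_h\|\qquad\text{for all }m\le ck^{d-1}.$$

*(b) For every orthonormal basis there are a matrix $\mathbf E$ with $\|\mathbf E\|_2\le\delta$ and a vector $\mathbf f\ne0$ such that GMRES for $(\mathbf A+\mathbf E)\mathbf v=\mathbf f$ has $\mathbf r_m=\mathbf r_0$ for all $m\le ck^{d-1}$.*

*Moreover, given $m\ge1$, there exist $c,k_0>0$ for which the following holds when $k\ge k_0$ and $hk\le c$.*

*(c) For every orthonormal basis there is $\mathbf f\ne0$ such that GMRES for $\mathbf A\mathbf v=\mathbf f$ has $\mathbf r_m=\mathbf r_0$. Hence GMRES restarted every $m$ steps never reduces this residual.*

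**Remark 1.9 (Sharpness and scope of Theorem 1.8).** When $N\sim k^{d-1}$, the order in (a) and (b) is the largest possible.

Some perturbation is needed to reach this order under Assumption 1.3. On the unit sphere, the spherical harmonics of degree at most $1/h$ span a space satisfying that assumption. On this space $T$ is normal with at most $1/h+1$ distinct eigenvalues. For $hk\sim1$ and an orthonormal basis, GMRES therefore terminates in $O(k)$ steps.

The basis constructed in (a) depends on $f$ and need not be real or locally supported. We do not prove a $k^2$ bound for the standard local basis on the sphere, which is the setting of the table above.

**Remark 1.10 (Ideas behind the proofs of Theorems 1.7 and 1.8).** On waves travelling almost along a diameter, $A$ is close to $\alpha_0+\beta_0F$. Here $F$ is nearly unitary and carries a wave to its next interior reflection. Along non-periodic rays $F$ acts as a shift, and this produces the circle $\mathcal C$.

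The multiplicity in Theorem 1.7 then lets us place order $k^{d-1}$ exact eigenvalues on $\mathcal C$. We put them at the nodes of a positive quadrature rule for $p\mapsto p(0)$.

**Remark 1.11 (Conditioning does not detect the sign).** Let $u$ be the single-layer potential of $\phi$ in $\Omega$. Then $A'_{k,\eta}\phi=\partial_nu-i\eta u$ on $\Gamma$, and $\operatorname{Im}(\partial_nu,u)=0$ by Green's identity. This gives the familiar energy identity for the impedance problem,
$$\|A'_{k,\eta}\phi\|^2=\|\partial_nu\|^2+\eta^2\|u\|^2=\|A'_{k,-\eta}\phi\|^2.$$
The two operators therefore have the same singular values.

**Remark 1.12 (Comparison to previous results).** Marburg [15] documented the effect of the sign numerically for the Neumann problem. The heuristic in [8, Remark 5.1], which draws on [1, 14], is that $i\eta$ should approximate the exterior Dirichlet-to-Neumann map. The $k$-explicit iteration bounds in [8], and the conditional ones for trapping obstacles in [16], are upper bounds for positive $\eta$. We know of no earlier lower bound for negative $\eta$.

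It is classical that a spectrum surrounding the origin can make GMRES stagnate [17], and that matrices can be designed to have prescribed convergence curves [10]. Lemma 3.3 is a planar relative of the inequalities of Rakhmanov [18] and Yomdin [19] for polynomials on discrete sets. For conjugate gradients, degrees proportional to the number of eigenvalues are studied in [3]. The description of layer operators by the billiard map comes from [11] and [6, Chapter 4]; Lemma 4.1 is the local case that we need.

**Outline of the paper.** Section 2 collects known estimates. Section 3 proves Theorem 1.4, and Section 4 proves Theorems 1.7 and 1.8.

## 2 Recap of known estimates

**Theorem 2.1 ([2, Theorem 1.13]).** *If $\Omega$ is nontrapping and $|\eta|\sim k$, then $\|(A'_{k,\eta})^{-1}\|\lesssim1$ for $k\ge1$.*

Let $\Pi$ be the spectral projection of $-\Delta_\Gamma$ onto $[0,4k^2]$.

**Theorem 2.2 ([7, Theorem 4.3], [9, Theorem 5.1]).** *For $k\ge1$, with all norms taken from $L^2(\Gamma)$ to $H^1(\Gamma)$,*
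$$\|(I-\Pi)D_k\|+\|(I-\Pi)D_k'\|+k\|(I-\Pi)S_k\|\lesssim k.$$

These references use a smooth frequency cut-off. The version above follows on multiplying their operators on the left by $I-\Pi$.

On the range of $I-\Pi$ we have $\|w\|\le(2k)^{-1}\|w\|_{H^1}$. Together with transposition and Assumption 1.3, Theorem 2.2 therefore gives
$$\|A(I-\Pi)\|\lesssim1,\qquad\|(I-P_h)\Pi\|+\|(I-P_h)(I-\Pi)L\|\lesssim hk. \tag{2.1}$$

On the unit circle, $Ae^{in\theta}=\lambda_ne^{in\theta}$, where [12]
$$\lambda_n=\lambda_{-n}=\tfrac{i\pi k}2H_n\,(J_n'+i\tau J_n),$$
and $H_n=H_n^{(1)}(k)$, $J_n=J_n(k)$. For $0<\xi<1$ put
$$s=\sqrt{1-\xi^2},\qquad\vartheta=s-\xi\arccos\xi,\qquad\alpha=\tfrac12(1-\tau/s),\qquad\beta=\tfrac12(1+\tau/s).$$

We use Debye's asymptotics [4, §§10.19(ii), 10.20]. Uniformly for $\xi=n/k$ in compact subsets of $(0,1)$,
$$H_n=\sqrt{2/(\pi ks)}\;e^{i(k\vartheta-\pi/4)}\big(1+O(k^{-1})\big),\qquad H_n'=isH_n\big(1+O(k^{-1})\big).$$
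Since $J_n=\operatorname{Re}H_n$, it follows that
$$\lambda_n=\alpha(\xi)+\beta(\xi)e^{i\psi_n}+O(k^{-1}),\qquad\psi_n:=2k\vartheta(n/k)+\pi/2. \tag{2.2}$$
Uniformly for $|n|\ge(1+\varepsilon)k$, with $\varepsilon>0$ fixed, the corresponding expansions give
$$\lambda_n=\frac12+\frac{i\tau}{2\sqrt{(n/k)^2-1}}+O(k^{-1}),\qquad|J_n|+|J_n'|\lesssim e^{-c|n|}. \tag{2.3}$$

## 3 Proof of Theorem 1.4 (the result concerning Q1)

### 3.1 Reduction to three lemmas

For $l\in\mathbb Z$ let
$$\sigma_l(\xi)=\left(\frac{\sin\pi(l+\xi/\nu)}{\pi(l+\xi/\nu)}\right)^2,\qquad\sigma:=\sigma_0,$$
so that $\sum_l\sigma_l=1$. Define
$$\gamma=\frac\tau2\sum_{l\ne0}\frac{\sigma_l}{\sqrt{(\xi+l\nu)^2-1}},\qquad a=\sigma\alpha+\frac{1-\sigma}2+i\gamma,\qquad b=\sigma\beta. \tag{3.1}$$
Since $\nu>2$, the functions $\sigma$ and $\gamma$ are analytic near $[0,1]$, and $\sigma'<0$ on $(0,1]$.

With $C_\tau=8/(\pi(1+2\tau^2))$, put
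$$\Theta(\xi,\psi)=a+be^{i\psi},\qquad W(\xi,\psi)=C_\tau\,\sigma s\,|\alpha+\beta e^{i\psi}|^2.$$
The weight $W$ is positive because $|\alpha|<\beta$. The constant in Theorem 1.4 is defined by
$$\kappa_*^2:=\int_0^1\omega(\xi)\,d\xi,\qquad\omega:=C_\tau\,\sigma s\,\Big|\beta-\frac{\alpha a}b\Big|^2\Big(1-\frac{|a|^2}{b^2}\Big)_+. \tag{3.2}$$
It is positive because $|a|/b\to|\alpha_0|/\beta_0<1$ as $\xi\to0$.

The first lemma describes the discrete problem.

**Lemma 3.1.** *Let $I\subset(0,1)$ be a finite union of compact intervals. There are numbers $\mu_n=\Theta(n/k,\psi_n)+O(k^{-1})$, for $n/k\in I$, with the following property. For every $m$, some polynomial $p$ with $\deg p\le m$ and $p(0)=1$ satisfies*
$$\frac{\|\mathbf r_m\|_2^2}{\|\mathbf r_0\|_2^2}\ge\frac{1+O(k^{-1})}k\sum_{n/k\in I}W(n/k,\psi_n)\,|p(\mu_n)|^2. \tag{3.3}$$
*Moreover, uniformly over intervals $I'\subset I$ and arcs $\Psi\subset\mathbb R/2\pi\mathbb Z$,*
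$$\#\{n:\ n/k\in I',\ \psi_n\in\Psi\}=\frac{k|I'||\Psi|}{2\pi}+O(k^{2/3}). \tag{3.4}$$

The second concerns the circles $\Theta(\xi,\cdot)$. Let $g(\xi,z)=|z-a(\xi)|^2-b(\xi)^2$. The Jacobian of $\Theta$ is
$$\mathcal J=b\,\big(b'+\operatorname{Re}(a'e^{-i\psi})\big)=-\tfrac12g_\xi\big(\xi,\Theta(\xi,\psi)\big). \tag{3.5}$$

**Lemma 3.2.** *(a) There is no $z\in\mathbb C$ for which the analytic function $g(\cdot,z)$ vanishes identically.*

*(b) The derivatives $a'$ and $b'$ have no common zero in $(0,1)$.*

*(c) The set $\mathcal E$ of those $z$ for which $g=g_\xi=g_{\xi\xi}=0$ at some $\xi\in(0,1)$ is countable.*

The third is the main tool. It allows the degree to be proportional to the number of points, although the points are assumed evenly spread only on a coarse scale.

**Lemma 3.3.** *Let $B=B(z_0,R)\subset\mathbb C$ and $C_0\ge1$. Let $\Lambda$ be a finite family of complex numbers, counted with multiplicity, such that:*

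*(i) every disc of radius $\rho\ge k^{-1/7}$ contains at most $C_0k\rho^2$ points of $\Lambda$, and contains at least $k\rho^2/C_0$ if it lies in $B$;*

*(ii) every disc of radius $1/k$ contains at most $C_0$ points of $\Lambda$.*

*There are $c,C,k_0>0$, depending only on $R$ and $C_0$, such that if $k\ge k_0$ and $\deg p\le ck$, then*
$$\sup_{B(z_0,R/4)}|p|^2\le\frac Ck\sum_{w\in\Lambda}|p(w)|^2.$$

*Proof of Theorem 1.4 using Lemmas 3.1–3.3.* It suffices to show that $\liminf\|\mathbf r_m\|_2/\|\mathbf r_0\|_2\ge\kappa_*$ along every sequence with $k\to\infty$ and $m=o(k)$.

The set $\{\xi\in(0,1):|a|<b\}$ is exhausted by finite disjoint unions of compact intervals. By (3.3), we need only prove the following. If $I$ is a compact interval of positive length in this set, $p_k(0)=1$ and $\deg p_k=o(k)$, then
$$\Sigma:=\liminf\frac1k\sum_{n/k\in I}W(n/k,\psi_n)|p_k(\mu_n)|^2\ge\int_I\omega\,d\xi. \tag{3.6}$$
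We may assume that $\Sigma<\infty$ and pass to a subsequence along which it is a limit.

Let $D_\xi=\{z:g(\xi,z)<0\}$, an open disc containing $0$, and put
$$\mathcal U=\bigcup_{\xi\in I}D_\xi,\qquad\mathcal K=\bigcap_{\xi\in I}\overline{D_\xi}.$$
By Lemma 3.2(a), $\mathcal K\subset\mathcal U$.

*Step 1: the $p_k$ are locally bounded in $\mathcal U$.* Let $z_0\in\mathcal U\setminus(\mathcal K\cup\mathcal E)$. Then $g(\cdot,z_0)$ changes sign on $I$, so it has an interior zero $\xi_0$ of odd order. This zero is simple because $z_0\notin\mathcal E$. By (3.5), $z_0=\Theta(\xi_0,\psi_0)$ for some $\psi_0$, and $\Theta$ is a bi-Lipschitz diffeomorphism on a small rectangle $Q$ about $(\xi_0,\psi_0)$.

Take $\Lambda=\{\mu_n:(n/k,\psi_n)\in Q\}$, and take $R$ with $B(z_0,2R)\subset\Theta(Q)$. Hypothesis (i) of Lemma 3.3 follows from (3.4), since $k\rho^2\ge k^{5/7}\gg k^{2/3}$. Hypothesis (ii) follows from $|\mu_n-\mu_{n'}|\ge(c|n-n'|-C)/k$. As $W$ is bounded below on $Q$, the lemma shows that the $p_k$ are uniformly bounded near $z_0$.

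Since $\mathcal E$ is countable, there are arbitrarily small $\varepsilon>0$ for which the curve $\{\operatorname{dist}(\cdot,\mathcal K)=\varepsilon\}$ lies in $\mathcal U\setminus(\mathcal K\cup\mathcal E)$. Likewise, every point of $\mathcal U\setminus\mathcal K$ is the centre of arbitrarily small circles in that set. The maximum principle completes Step 1.

*Step 2: passage to the limit.* By Montel's theorem, a subsequence of $(p_k)$ converges locally uniformly in $\mathcal U$ to a holomorphic function $G$ with $G(0)=1$.

The set of $(\xi,\psi)$ with $\xi$ interior to $I$ and $\mathcal J\ne0$ is open, has full measure by Lemma 3.2(b), and is mapped into $\mathcal U$. Apply (3.4) with continuous cut-offs compactly supported in this set, and let the cut-offs increase to $1$. This gives
$$\int_I\int_0^{2\pi}W\,|G\circ\Theta|^2\,\frac{d\psi}{2\pi}\,d\xi\le\Sigma. \tag{3.7}$$

*Step 3: $G$ lies in the Hardy space $H^2(D_\xi)$ for almost every $\xi$.* This needs proof because $\partial D_\xi$ can touch $\partial\mathcal U$.

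The image of $\Theta$ covers $\mathcal U\setminus\mathcal K$, and $\mathcal J$ is bounded. Hence (3.7) and the area formula give $G\in L^2(\mathcal U)$.

By Lemma 3.2(a), Hurwitz's theorem and compactness, the number of zeros of $g(\cdot,z)$ in $I$ is bounded uniformly for $z\in\overline{\mathcal U}$. Thus $\Theta$ has bounded multiplicity. For $\frac12\le t<1$ we have $t\overline{D_\xi}\subset D_\xi$, and Hölder's inequality gives
$$\iint|G(t\Theta)|^{1/2}\le\Big(\iint|G(t\Theta)|^2|\mathcal J|\Big)^{1/4}\Big(\iint|\mathcal J|^{-1/3}\Big)^{3/4}.$$
The first factor is bounded uniformly in $t$, by the area formula. The second is finite: the functions $\mathcal J(\xi,\cdot)$ form a compact family of non-zero trigonometric polynomials of degree at most one, whose zeros have total order at most two.

By Fatou's lemma, for almost every $\xi$ the functions $G(t\,\cdot)$ are bounded in the Hardy space $H^{1/2}(D_\xi)$ along a sequence $t\to1$. Hence $G$ belongs to that space. For almost every $\xi$ its boundary values are in $L^2$, by (3.7). Smirnov's theorem states that an $H^p$ function with $L^2$ boundary values belongs to $H^2$ [5, Theorem 2.11], and Step 3 follows.

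*Step 4: the bound on each circle.* For such $\xi$, put $G_\xi(\zeta)=(\beta+\alpha\zeta)\,G(a+b\zeta)$. This function lies in $H^2$ of the unit disc. For $|\zeta_0|<1$, the Cauchy–Schwarz inequality applied to its Taylor series gives
$$\int_0^{2\pi}|G_\xi(e^{i\psi})|^2\frac{d\psi}{2\pi}\ge(1-|\zeta_0|^2)\,|G_\xi(\zeta_0)|^2.$$
Take $\zeta_0=-a/b$, and use $G(0)=1$ and $|\beta+\alpha e^{i\psi}|=|\alpha+\beta e^{i\psi}|$. The inner integral in (3.7) is then at least $\omega(\xi)$. This proves (3.6).

*Step 5: the constant when $\tau=1$.* Let $\nu\ge10$ and $\xi\le0.8$. Then
$$\sigma\ge1-(0.08\pi)^2/3>0.978,\qquad|\alpha|/\beta\le0.25,\qquad s\beta^2\ge1.$$
From (3.1), $|a-\sigma\alpha|\le0.51(1-\sigma)$, so $|a|/b\le0.27$. Therefore
$$\kappa_*^2\ge\frac8{3\pi}\,(0.8)(0.978)(1-0.25\cdot0.27)^2(1-0.27^2)>0.5.$$
Finally, $|\beta-\alpha a/b|\le2+|a-\sigma\alpha|/\sigma$, so dominated convergence applies as $\nu\to\infty$. With $\xi=2u/(1+u^2)$,
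$$\kappa_*^2\to\frac8{3\pi}\int_0^1\frac{16s^2}{(1+s)^4}\,d\xi=\frac{16}{3\pi}\int_0^1(1-u^2)^3\,du=\frac{256}{105\pi}.\qquad\blacksquare$$

### 3.2 Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* Normalise arc length to have total mass one, and take the arcs to be centred at $\theta_j=2\pi j/N$. Let $e_n\in\mathcal V_h$ equal $e^{in\theta_j}$ on the $j$th arc. These functions, with $n$ taken modulo $N$, are orthonormal, and
$$e_n=\sum_{l\in\mathbb Z}\frac{\sin\pi(l+n/N)}{\pi(l+n/N)}\,e^{i(n+lN)\theta}.$$
Hence $Te_n=\mu_ne_n$, with the classical aliasing formula
$$\mu_n=\mu_{-n}=\sum_l\Big(\frac{\sin\pi(l+n/N)}{\pi(l+n/N)}\Big)^2\lambda_{n+lN}.$$
For $n/k\in I$ and $l\ne0$ we have $|n+lN|\ge(\nu-1)k$. Using (2.2), (2.3) and $N=\nu k+O(1)$, we obtain the stated form of $\mu_n$.

The data (1.2) satisfy $\|f\|^2=k^2(\frac12+\tau^2)$. By the Jacobi–Anger expansion, their Fourier coefficients have modulus
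$$|f_n|=k|J_n'+i\tau J_n|=\frac{2|\lambda_n|}{\pi|H_n|}.$$
The aliased coefficients are exponentially small by (2.3). Thus, for $n/k\in I$,
$$|(f,e_{\pm n})|^2=\frac{2k}\pi\,\sigma s\,|\alpha+\beta e^{i\psi_n}|^2\big(1+O(k^{-1})\big).$$

The mass matrix is scalar, so the relative residual equals $\|p(T)P_hf\|/\|P_hf\|$ for an admissible $p$. Keep only the modes $\pm n$ with $n/k\in I$, which are distinct modulo $N$, and use $\|P_hf\|\le\|f\|$. This gives (3.3).

For (3.4), note that $\vartheta''=1/s\sim1$ on $I$. Van der Corput's second-derivative test bounds $|\sum_{n/k\in I'}e^{ij\psi_n}|$ by $C(jk)^{1/2}$ for $j\ge1$. The Erdős–Turán inequality then bounds the error in (3.4) by
$$C\Big(\frac kq+\sum_{j\le q}\frac{(jk)^{1/2}}j\Big)$$
for any $q\ge1$; see [13] for both results. Take $q=\lceil k^{1/3}\rceil$. $\blacksquare$

*Proof of Lemma 3.2.* (a) For $z=x+iy$,
$$g=\Big[(x-\tfrac12)^2+(y-\gamma)^2-\frac{\sigma^2}4\Big]+\frac{\tau\sigma}s\Big[x-\frac{1+\sigma}2\Big].$$
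Both brackets are analytic at $\xi=1$, where $s$ has a branch point. If $g\equiv0$, the second bracket must therefore vanish identically. This is impossible, since $\sigma$ is not constant.

(b) We have $\operatorname{Re}a'+b'=\sigma'/2<0$.

(c) The analytic function $|a'|^2-b'^2=\frac14\sigma'^2-\sigma'b'+\gamma'^2$ tends to $+\infty$ as $\xi\to1$. Its zeros in $(0,1)$ are thus isolated. By (3.5) and (b), each of them contributes at most one point to $\mathcal E$.

On an interval where $|a'|<|b'|$, the system $g=g_\xi=0$ has no solution. On an interval where $|a'|>|b'|$, its solutions form two analytic curves $z_\pm(\xi)$. Along them, the planar vectors $\nabla_zg=2(z-a)$ and $\nabla_zg_\xi=-2a'$ are linearly independent. Differentiating the system gives
$$\nabla_zg\cdot z_\pm'=0,\qquad\nabla_zg_\xi\cdot z_\pm'=-g_{\xi\xi}.$$
Hence $g_{\xi\xi}=0$ forces $z_\pm'=0$. By (a), $z_\pm$ is not constant, so this happens for only countably many $\xi$. $\blacksquare$

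*Proof of Lemma 3.3.* Let $m=\deg p$ and $E^2=k^{-1}\sum_\Lambda|p|^2$, and put $c_1=1/(4C_0^2)$. We first show that there is a constant $K\ge2$ such that
$$|p(z)|\le K^n\frac E\rho+3^{-n}\sup_{B(z,4\rho)}|p| \tag{3.8}$$
whenever $B(z,\rho)\subset B$, $\rho\ge k^{-1/14}$, and $n$ is an integer with $1\le n\le c_1k\rho^2$.

Let $\Lambda'$ consist of the points of $\Lambda\cap B(z,\rho)$ at which $|p|\le\sqrt{2C_0}\,E/\rho$. By (i) and Chebyshev's inequality, $\#\Lambda'\ge k\rho^2/(2C_0)$.

Let $q$ be any monic polynomial of degree $n-1$, and remove from $\Lambda'$ the points within $1/k$ of a root of $q$. By (ii), the remaining family $\Lambda''$ has at least $k\rho^2/(4C_0)$ points. For each root $\zeta$, hypothesis (i) gives
$$\sum_{w\in\Lambda''}\log^+\frac\rho{|w-\zeta|}\le\int_{1/k}^\rho\#\big(\Lambda\cap B(\zeta,t)\big)\frac{dt}t\le C_0\big(k^{5/7}\log k+k\rho^2\big)\lesssim k\rho^2.$$
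Summing over the roots and averaging over $\Lambda''$, we find that
$$\max_{\Lambda'}|q|\ge(c_2\rho)^{n-1} \tag{3.9}$$
for a constant $c_2>0$. In particular, $\Lambda'$ contains at least $n$ distinct points.

Choose $w_1,\dots,w_n\in\Lambda'$ to maximise $\prod_{j<l}|w_j-w_l|$. Then $w_j$ maximises $\prod_{l\ne j}|w-w_l|$ over $w\in\Lambda'$. By (3.9), each Lagrange basis polynomial for these nodes has modulus at most $c_2^{1-n}$ at $z$. The interpolation error at $z$ is
$$\frac1{2\pi i}\int_{|\zeta-z|=4\rho}\ \prod_{j=1}^n\frac{z-w_j}{\zeta-w_j}\,\frac{p(\zeta)}{\zeta-z}\,d\zeta,$$
and each factor of the product has modulus at most $1/3$. This proves (3.8).

We now iterate (3.8) on expanding discs, with $n$ increasing slowly. Choose $\delta>0$ with $K^\delta=3/2$, and set
$$S_0=0,\qquad n_j=1+\lfloor\delta S_j\rfloor,\qquad S_{j+1}=S_j+n_j.$$
Let $j_*$ be the first index with $S_{j_*}>m$. Since $S_j\ge j$ and $S_{j+1}\ge(1+\delta)S_j$,
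$$j_*\lesssim\log k,\qquad\sum_{j<j_*}\sqrt{n_j}\lesssim\log k+\sqrt m,\qquad K^{n_j}3^{-S_j}\le K2^{-j}.$$

For $j<j_*$ put
$$\rho_j=\frac R{64(j+1)^2}+\Big(\frac{n_j}{c_1k}\Big)^{1/2}.$$
If $c$ is small and $k$ is large, then $\rho_j\ge k^{-1/14}$ and $\sum_{j<j_*}4\rho_j\le R/4$.

Write $M(t)=\sup_{B(z_0,t)}|p|$. Applying (3.8) successively with the pairs $(n_j,\rho_j)$ gives
$$M(R/4)\le\frac{64KE}R\sum_{j\ge0}(j+1)^22^{-j}+3^{-m-1}M(R/2).$$
The maximum principle for $p(z)/(z-z_0)^m$ outside $B(z_0,R/4)$ gives $M(R/2)\le2^mM(R/4)$. The last term can therefore be absorbed into the left-hand side. $\blacksquare$

## 4 Proofs of Theorems 1.7 and 1.8 (the results concerning Q2)

### 4.1 Proof of Theorem 1.7

We use semiclassical quantisation $\operatorname{Op}$ with parameter $1/k$. An $L^2$-bounded family $\phi=\phi(k)$ is *localised in* a compact set $K\subset T^*\Gamma$ if $(I-\operatorname{Op}(q))\phi=O(k^{-\infty})$ in every Sobolev norm whenever $q\in C_c^\infty$ equals $1$ near $K$. We need three standard facts [20].

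**(F1)** Families localised in disjoint sets have inner product $O(k^{-\infty})$.

**(F2)** For $q$ in a bounded subset of $C_c^\infty$, $\|\operatorname{Op}(q)\|\le\sup|q|+o(1)$.

**(F3)** Let $F$ have kernel $(k/2\pi)^{(d-1)/2}e^{ik\ell(x,y)}q(x,y;k)$, where $\ell$ is smooth and real with $\det\partial_x\partial_y\ell\ne0$, and $q$ is bounded in $C_c^\infty$ with small support. Then $F$ is uniformly bounded and transports localisation by the map $(y,-\partial_y\ell)\mapsto(x,\partial_x\ell)$. The operator $F^*F$ is pseudodifferential, with principal symbol $|q|^2/|\det\partial_x\partial_y\ell|$ at $(y,-\partial_y\ell)$.

Let $x_0,x_1$ be as in Definition 1.2, and let $\ell_0=|x_0-x_1|$. The line through these points is normal to $\Gamma$ at both, and it meets $\Gamma$ nowhere else. Near each $x_j$, write $\Gamma$ as a graph over the hyperplane perpendicular to this line, with $x_j$ at the origin of coordinates.

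Let $\ell(x,y)$ be the distance between points of opposite patches. Then $\partial_x\partial_y\ell(0,0)=-I/\ell_0$. The map in (F3), taken in both directions, is the interior billiard map $\mathcal B$. It is a local diffeomorphism near $\rho_0=(x_0,0)$ and $\rho_1=(x_1,0)$, and it exchanges these two points.

The proof rests on two lemmas.

**Lemma 4.1.** *There is a uniformly bounded operator $F$ with the following property. Given $\varepsilon>0$, there is a neighbourhood $\mathcal N$ of $\{\rho_0,\rho_1\}$ such that, if $\phi$ is localised in $K\subset\mathcal N$, then $F\phi$ is localised in $\mathcal B(K)$ and*
$$\|(A-\alpha_0-\beta_0F)\phi\|+\big|\|F\phi\|-\|\phi\|\big|\le\varepsilon\|\phi\|+o(1).$$

**Lemma 4.2.** *For every $n$ there are points $\rho$ arbitrarily close to $\rho_0$ for which $\rho,\mathcal B\rho,\dots,\mathcal B^n\rho$ are distinct.*

*Proof of Theorem 1.7 using Lemmas 4.1 and 4.2.* Fix a large $n$, and take $\varepsilon=1/(2n)$ in Lemma 4.1. By Lemma 4.2 there is a product of closed balls $K=K_x\times K_\xi$ near $\rho_0$ such that $K,\mathcal BK,\dots,\mathcal B^nK$ are disjoint subsets of $\mathcal N$.

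Choose a smooth $\chi$, supported in $K_x$ and equal to $1$ on a cube of side $2\pi/M$, with $M$ fixed. Let
$$X=\operatorname{span}\{\chi(x)e^{iMl\cdot x}:\ l\in\mathbb Z^{d-1},\ Ml/k\in K_\xi\}.$$
By orthogonality on the cube, the norm of an element of $X$ controls the $\ell^2$ norm of its coefficients. Hence $\dim X\sim k^{d-1}$, and every family of unit vectors $y\in X$ is localised in $K$. Since the family is arbitrary, the $o(1)$ terms below are uniform in $y$.

For $z=\alpha_0+\beta_0\zeta$ with $|\zeta|=1$, set
$$\phi=\sum_{j=0}^{n-1}\zeta^{-j}F^jy,\qquad\text{so that}\qquad(F-\zeta)\phi=\zeta^{1-n}F^ny-\zeta y.$$
By Lemma 4.1, $\frac12-o(1)\le\|F^jy\|\le2+o(1)$ for $j\le n$. Then (F1) gives $\|\phi\|\ge\sqrt n/2-o(1)$. Thus $y\mapsto\phi$ is injective for large $k$, and, uniformly in $\zeta$,
$$\|(A-z)\phi\|\le\Big(\frac1{2n}+\frac{6\beta_0}{\sqrt n}+o(1)\Big)\|\phi\|. \tag{4.1}$$

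It remains to pass to $\mathcal V_h$. Because $\|A\|$ grows with $k$, we use an approximation whose error contains only high frequencies. For small $hk$, (2.1) shows that $\Pi P_h\Pi=I+O(hk)$ is invertible on the range of $\Pi$. Put
$$\phi_h=P_h(\Pi P_h\Pi)^{-1}\Pi\phi.$$
Then $\Pi(\phi_h-\phi)=0$. We may assume that $\mathcal N\subset\{|\xi|<1\}$, so that $(I-\Pi)\phi=o(1)$ and
$$\|\phi_h-\phi\|\le(Chk+o(1))\|\phi\|.$$
By the first estimate in (2.1), $\|(A-z)(\phi_h-\phi)\|$ satisfies a bound of the same form.

Choose $n$ large, then $hk$ small and $k$ large. By (4.1), $\|(T-z)\phi_h\|\le t\|\phi_h\|$ on a subspace of $\mathcal V_h$ of dimension $\dim X$. The min–max principle completes the proof. $\blacksquare$

*Proof of Lemma 4.1.* Let $\chi_j$ be a smooth cut-off with small support that equals $1$ near $x_j$, and define
$$F=\beta_0^{-1}(\chi_1L\chi_0+\chi_0L\chi_1).$$
The norm of $L$ is polynomially bounded in $k$ [8, §2], so $O(k^{-\infty})$ errors in $\phi$ can be ignored. For $r$ bounded away from $0$,
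$$\Phi_k(r)=\frac i{2k}\Big(\frac k{2\pi ir}\Big)^{(d-1)/2}e^{ikr}\big(1+O(k^{-1})\big),$$
and the remainder may be differentiated. We split $L\phi$ according to the position of the target point.

*Targets away from $x_0$ and $x_1$.* Points $x\in\operatorname{supp}(1-\chi_0-\chi_1)$ stay away from the line through $x_0$ and $x_1$. The tangential $y$-gradient of $|x-y|$ is therefore bounded away from zero for $y$ near $x_j$. For small $\mathcal N$, non-stationary phase gives $(1-\chi_0-\chi_1)L\phi=O(k^{-\infty})$.

*Targets in the opposite patch.* At the ends of the diameter, the kernel of $L$ is $ik(1+\tau)\Phi_k(\ell_0)(1+O(k^{-1}))$. Both parts of $F$ thus have the form in (F3), with $|q(0,0;k)|\to\ell_0^{-(d-1)/2}$. The principal symbol of $F^*F$ therefore equals $1$ at $\rho_0$ and $\rho_1$. For small $\mathcal N$, (F2) and (F3) give the assertions about $F\phi$.

*Targets in the same patch.* Let $\mathsf K(x,y)$ be the kernel of $\chi_jL\chi_j$ in coordinates. On functions with frequencies $|\xi|\le\frac12$, this operator acts as $\operatorname{Op}(q)$, where
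$$q(x,\xi;k)=\int\mathsf K(x,y)\,e^{ik(y-x)\cdot\xi}\,dy.$$
Put $y=x+t\theta/k$, with $t>0$ and $|\theta|=1$. The distance between the corresponding points of $\Gamma$ is $tQ/k$, where $Q=Q(x,\theta,t/k)$ is smooth. Since the patch is small, $\partial_t(tQ)\ge3/4$. Moreover,
$$k^{1-d}\mathsf K=b_1\Phi_1(tQ)+\frac tk\,b_2\Phi_1'(tQ),$$
where $b_1,b_2$ are smooth, compactly supported functions of $(x,\theta,t/k)$, and $b_1(0,\theta,0)=i\tau$.

Split the $t$-integral smoothly into $t\le2$ and $t\ge1$. In the first part, the integrand and its $(x,\xi)$-derivatives have $k$-independent majorants that are integrable against $t^{d-2}dt$. In the second, the integrand is $e^{it(Q+\theta\cdot\xi)}$ times a symbol in $t$, uniformly in $k$. The $t$-derivative of the phase is a symbol of order zero and is at least $1/4$. Repeated integration by parts therefore produces such majorants here too.

Hence $q$ is bounded with all its derivatives for $|\xi|\le\frac12$. By dominated convergence,
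$$q(0,0;k)\to i\tau\int_{\mathbb R^{d-1}}\Phi_1(|w|)\,dw=i\tau\cdot\frac i2=-\frac\tau2,$$
the last integral being oscillatory. Since $\frac12-\frac\tau2=\alpha_0$, the remaining estimate follows from (F2) on shrinking $\mathcal N$. $\blacksquare$

*Proof of Lemma 4.2.* Let $\mathsf Q(v,v')$ be the Hessian form of $\ell$ at $(0,0)$, with $v$ tangent at $x_0$ and $v'$ tangent at $x_1$. It is negative semidefinite because the chord is a diameter. It is non-zero because $\partial_x\partial_y\ell\ne0$.

A vector fixed by $d\mathcal B^{2j}(\rho_0)$ gives a $2j$-periodic sequence of displacements $v_0,v_1,\dots$ that satisfies the linearised reflection law. Such a sequence lies in the kernel of the Hessian of the total length, which is
$$\sum_{l=0}^{j-1}\big(\mathsf Q(v_{2l},v_{2l+1})+\mathsf Q(v_{2l+2},v_{2l+1})\big).$$
Every term is non-positive, so $\mathsf Q(v_0,v_1)=0$. Since $\partial_x\partial_y\ell$ is invertible, $(v_0,v_1)$ are linear coordinates on the tangent space at $\rho_0$. The fixed vectors thus form a proper subspace.

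Choose $w$ outside these subspaces for all $1\le j\le n$, and put $\rho=\rho_0+\varepsilon w$. For small $\varepsilon>0$, none of the maps $\mathcal B^{2j}$ with $1\le j\le n$ fixes $\rho$. Odd powers send $\rho$ to the other patch. The lemma follows because $\mathcal B$ is injective. $\blacksquare$

### 4.2 Proof of Theorem 1.8

We need a stability bound, a quadrature rule, and a way of selecting approximate eigenvectors.

**Lemma 4.3.** *If $\Omega$ is nontrapping, $k\ge1$ and $hk$ is sufficiently small, then $\|T^{-1}\|\lesssim1$.*

**Lemma 4.4.** *There is $m_0=m_0(\tau)$ such that, for $m\ge m_0$ and $n=2m+1$, there are distinct $z_1,\dots,z_n\in\mathcal C$ and weights $w_j>0$ with $\sum_jw_jp(z_j)=p(0)$ whenever $\deg p\le m$. In particular, $\sum_jw_j=1$ and*
$$\sum_jw_j|p(z_j)|^2\ge|p(0)|^2. \tag{4.2}$$

**Lemma 4.5.** *Assume the hypotheses of Theorem 1.7. Given a sufficiently small $t>0$, there exist $c,k_0>0$ such that the following holds for $k\ge k_0$ and $hk\le c$. Let $Z$ be a diagonal matrix of size $n\le ck^{d-1}$ with diagonal entries in $\mathcal C$, and let $Y\subset\mathcal V_h$ be a subspace of dimension at most $4$.*

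*(i) There is an isometry $U:\mathbb C^n\to\mathcal V_h$ with $\|TU-UZ\|\le t$.*

*(ii) There is a linear map $U:\mathbb C^n\to\mathcal V_h\cap Y^\perp$ with*
$$U^*TU=Z,\qquad\|U^*U-I\|+\|T^*U-UZ^*\|\le Ct,$$
*where $C$ depends only on $\tau$.*

*Proof of Theorem 1.8 using Lemmas 4.3–4.5.* We may assume that $m\ge m_0$. In (a) and (b), the construction for the largest permitted $m$ serves for all smaller ones. Take $z_j,w_j$ from Lemma 4.4, and let $Z=\operatorname{diag}(z_1,\dots,z_n)$.

(a) We may assume that $v_h\ne0$. Put $y_0=(T^*)^{-1}v_h/\|v_h\|$. By Lemma 4.3,
$$\|y_0\|\lesssim1,\qquad\|T^*y_0\|=1,\qquad(f,y_0)=\|v_h\|.$$
As $\mathcal C$ encloses the origin, we can write $(Ty_0,y_0)=-\lambda^2z_0$ with $z_0\in\mathcal C$ and $0\le\lambda\lesssim1$.

Apply Lemma 4.5(ii) to $z_0,z_1,\dots,z_n$, with
$$Y=\operatorname{span}\{P_hf,\ y_0,\ Ty_0,\ T^*y_0\},$$
and call the resulting columns $u_0,\dots,u_n$. The vector $y=y_0+\lambda u_0$ satisfies $\|y\|+\|T^*y\|\lesssim1$ and
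$$(f,y)=\|v_h\|,\qquad(Ty,y)=0,\qquad(Ty,u_j)=(Tu_j,y)=0\quad(j\ge1).$$

Define $\phi_j=u_j+t\sqrt{w_j}\,y$ for $1\le j\le n$, and let $V:\mathbb C^n\to\mathcal V_h$ have these columns. Then
$$V^*TV=Z,\qquad(f,\phi_j)=t\sqrt{w_j}\,\|v_h\|,\qquad\|V^*V-I\|+\|T^*V-VZ^*\|\le Ct. \tag{4.3}$$
Here and below, $C$ is independent of $t$ and $f$.

Let $\phi_{n+1},\dots,\phi_N$ be an orthonormal basis of the orthogonal complement of the range of $T^*V$, and let $V_1$ have these columns. Then
$$V_1^*VZ^*=V_1^*(VZ^*-T^*V),$$
so $\|V_1^*V\|\le Ct$. Hence $\|\mathbf M-\mathbf I\|_2\le Ct$. Taking $t$ to be a small fixed multiple of $\delta$ makes $\phi_1,\dots,\phi_N$ a basis with $\|\mathbf M-\mathbf I\|_2\le\delta$.

Since $V^*TV_1=0$, the Galerkin matrix in this basis has the form
$$\mathbf A=\begin{pmatrix}Z&0\\ *&*\end{pmatrix}.$$
The first $n$ entries of $\mathbf r_m=p(\mathbf A)\mathbf f$ are therefore $t\sqrt{w_j}\,p(z_j)\|v_h\|$. They are also the entries of $V^*T(v_h-v_h^m)$. By (4.2) and (4.3),
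$$t\|v_h\|\le\|V^*T(v_h-v_h^m)\|_2\le C\|v_h-v_h^m\|,$$
which proves (a).

(b) Take $U$ from Lemma 4.5(i) with $t\le\delta$, and let $E=(UZ-TU)U^*$. Then $\|E\|\le\delta$ and $(T+E)U=UZ$. The unit vector $f=U(\sqrt{w_j})_{j=1}^n$ satisfies $\|p(T+E)f\|\ge|p(0)|$ for $\deg p\le m$, by (4.2). Hence $\mathbf r_m=\mathbf r_0$.

(c) Now $m$ is fixed. The real-linear map
$$\mathbb R^n\ni x\mapsto\Big(\sum_jx_jz_j^l\Big)_{l=1}^m\in\mathbb C^m$$
sends $w$ to $0$, and it is onto. Indeed, otherwise some non-zero polynomial $q$ with $\deg q\le m$ and $q(0)=0$ would have $\operatorname{Re}q=0$ at $2m+1$ points of $\mathcal C$. Then $\operatorname{Re}q$ would vanish on all of $\mathcal C$, which forces $q=0$.

Let $\mathsf R$ be a real-linear right inverse of this map. On a small closed ball $|\mathbf s|\le\varepsilon_m$ in $\mathbb C^m$, the weights $w(\mathbf s)=w+\mathsf R\mathbf s$ are positive.

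Take $U$ from Lemma 4.5(i). By Lemma 4.3 and the identity
$$T^{-1}U-UZ^{-1}=T^{-1}(UZ-TU)Z^{-1},$$
we have $\|T^{-l}U-UZ^{-l}\|\le C_mt$ for $0\le l\le m$. Put
$$f_{\mathbf s}=T^{-m}UZ^m\big(\sqrt{w_j(\mathbf s)}\big)_{j=1}^n\ne0.$$
For $1\le l\le m$, only non-positive powers of $T$ act on $U$ in $T^lf_{\mathbf s}$. Consequently
$$(T^lf_{\mathbf s},f_{\mathbf s})=\sum_jw_j(\mathbf s)z_j^l+O_m(t)=s_l+O_m(t).$$

For $t$ small, depending on $m$, the continuous map $\mathbf s\mapsto\mathbf s-\big((T^lf_{\mathbf s},f_{\mathbf s})\big)_{l=1}^m$ sends the ball into itself. By Brouwer's theorem it has a fixed point. At this point $f_{\mathbf s}$ is orthogonal to $Tf_{\mathbf s},\dots,T^mf_{\mathbf s}$, so $\mathbf r_m=\mathbf r_0$. $\blacksquare$

*Proof of Lemma 4.3.* We follow the argument given in [9] for $\eta=k$. Write
$$LA^{-1}=\Pi(I-\tfrac12A^{-1})+(I-\Pi)LA^{-1}.$$
Theorem 2.1 and (2.1) give $\|(I-P_h)LA^{-1}\|\lesssim hk$. For $w\in\mathcal V_h$ we have $(I-P_h)Aw=(I-P_h)Lw$. Therefore $\|Tw\|\ge(1-Chk)\|Aw\|\gtrsim\|w\|$. $\blacksquare$

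*Proof of Lemma 4.4.* Let $\zeta_j=e^{2\pi ij/n}$ and $x=-\alpha_0/\beta_0\in(-1,1)$. Set
$$z_j=\alpha_0+\beta_0\zeta_j,\qquad w_j=\frac1n\sum_{|l|\le m}x^{|l|}\zeta_j^{-l}.$$
Then $\sum_jw_j\zeta_j^l=x^l$ for $0\le l\le m$, which is the required exactness. The numbers $nw_j$ are values of partial sums of the Poisson kernel. These sums converge uniformly to a strictly positive function, so $w_j>0$ for large $m$. The Cauchy–Schwarz inequality gives (4.2). $\blacksquare$

*Proof of Lemma 4.5.* (i) By Theorem 1.7, for each diagonal entry $z_j$ there is a subspace of dimension greater than $8n+4$ on which $\|(T-z_j)u\|\le t\|u\|$. Choose unit vectors $u_j$ in these subspaces successively, with $u_j$ orthogonal to $Y$ and to
$$u_l,\quad Tu_l,\quad T^*u_l,\quad T^*Tu_l\qquad(l<j).$$
The spaces $\operatorname{span}\{u_j,Tu_j\}$ are then mutually orthogonal. So $U=(u_1,\dots,u_n)$ is an isometry, and $TU-UZ$ has orthogonal columns of norm at most $t$.

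(ii) Choose $z_j^\pm\in\mathcal C$ with $\arg z_j^\pm=\arg z_j\pm C't$. Apply the construction in (i) to $T^*$ and the complex conjugates of these $2n$ points. This gives unit vectors $u_j^\pm\perp Y$ with $\|(T-z_j^\pm)^*u_j^\pm\|\le t$. The spaces $\operatorname{span}\{u_j^\pm,T^*u_j^\pm\}$ are mutually orthogonal.

If $C'=C'(\tau)$ is large enough, the two numbers $(Tu_j^\pm,u_j^\pm)$ lie on opposite sides of the ray through $z_j$. Both are within $O(t)$ of $z_j$. For $u=u_j^-\cos\theta+u_j^+\sin\theta$, the value $(Tu,u)$ runs over the segment joining them. For a suitable $\theta$ it is therefore a positive multiple of $z_j$.

Multiplying this $u$ by a factor $1+O(t)$ gives a vector $u_j$ with $(Tu_j,u_j)=z_j$ and $\|(T-z_j)^*u_j\|\le Ct$. The spaces $\operatorname{span}\{u_j,T^*u_j\}$ are still mutually orthogonal, and all the assertions follow. $\blacksquare$

## References

[1] X. Antoine and M. Darbas, Alternative integral equations for the iterative solution of acoustic scattering problems, *Quart. J. Mech. Appl. Math.* 58 (2005).

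[2] D. Baskin, E. A. Spence and J. Wunsch, Sharp high-frequency estimates for the Helmholtz equation and applications to boundary integral equations, *SIAM J. Math. Anal.* 48 (2016).

[3] B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001).

[4] *NIST Digital Library of Mathematical Functions*, dlmf.nist.gov.

[5] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

[6] J. Galkowski, Distribution of resonances in scattering by thin barriers, *Mem. Amer. Math. Soc.* 259 (2019).

[7] J. Galkowski, P. Marchand and E. A. Spence, High-frequency estimates on boundary integral operators for the Helmholtz exterior Neumann problem, *Integral Equations Operator Theory* 94 (2022); arXiv:2109.06017.

[8] J. Galkowski, E. H. Müller and E. A. Spence, Wavenumber-explicit analysis for the Helmholtz $h$-BEM: error estimates and iteration counts for the Dirichlet problem, *Numer. Math.* 142 (2019); arXiv:1608.01035.

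[9] J. Galkowski and E. A. Spence, Does the Helmholtz boundary element method suffer from the pollution effect?, *SIAM Rev.* 65 (2023); arXiv:2201.09721.

[10] A. Greenbaum, V. Pták and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.* 17 (1996).

[11] A. Hassell and S. Zelditch, Quantum ergodicity of boundary values of eigenfunctions, *Comm. Math. Phys.* 248 (2004).

[12] R. Kress and W. T. Spassov, On the condition number of boundary integral operators for the exterior Dirichlet problem for the Helmholtz equation, *Numer. Math.* 42 (1983).

[13] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

[14] D. P. Levadoux and B. L. Michielsen, Nouvelles formulations intégrales pour les problèmes de diffraction d'ondes, *M2AN Math. Model. Numer. Anal.* 38 (2004).

[15] S. Marburg, The Burton and Miller method: unlocking another mystery of its coupling parameter, *J. Comput. Acoust.* 24 (2016), 1550016.

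[16] P. Marchand, J. Galkowski, A. Spence and E. A. Spence, Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?, *Adv. Comput. Math.* 48 (2022); arXiv:2102.05367.

[17] N. M. Nachtigal, S. C. Reddy and L. N. Trefethen, How fast are nonsymmetric matrix iterations?, *SIAM J. Matrix Anal. Appl.* 13 (1992).

[18] E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, *Ann. of Math.* 165 (2007).

[19] Y. Yomdin, Remez-type inequality for discrete sets, *Israel J. Math.* 186 (2011); arXiv:0911.1937.

[20] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
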